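\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hp}{Assumption}
\renewcommand{\thehp}{\Alph{hp}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Generic identification from two bids in quantile-regression auction models with multidimensional unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies symmetric risk-neutral auctions in which private values are iid and follow a linear quantile regression, conditionally on a state that only the bidders observe. Every coefficient may depend on the state. The coefficients are bounded and Lipschitz in the quantile level, and the $D$ covariates are independent of the state and vary over a set with nonempty interior. If the state has dimension $d\le D-2$, any two order statistics of the bids generically identify the whole model, in first-price and in ascending auctions. If only $d+3$ coefficients depend on a $d$-dimensional index and the others are arbitrary, two bids still generically identify the expected revenue at every reserve price. Identification holds against alternatives whose state has any dimension. When some slopes are free of the state, explicit conditions replace genericity. One strictly monotone slope suffices in ascending auctions. In first-price auctions, two smooth slopes suffice if one has a positive derivative and the curve they trace is nowhere straight, whereas straight slopes can fail. A convex minimum-distance estimator is consistent under these conditions and a known regularity bound.

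\medskip
\noindent\textit{JEL}: C14, C57, D44.

\noindent\textit{Keywords}: First-price auction; ascending auction; unobserved heterogeneity; quantile regression; random coefficients; reserve price.
\end{abstract}

\section{Introduction}

Bidders usually know more about the object for sale than the econometrician does. Since Li, Perrigne and Vuong (2000) and Krasnokutskaya (2011), the standard remedy has been to let a scalar unobservable shift or scale all values, and to remove it by deconvolution from two bids. Krasnokutskaya (2012) allows both a shift and a scale. Cho, Luo and Xiao (2024) and Luo (2026) identify the separable scalar model from two order statistics.

Without separability, point identification has relied on a small state space. Hu, McAdams and Shum (2013) and D'Haultf\oe uille and F\'evrier (2015) use three bids and an ordered state. Luo, Sang and Xiao (2024) use three consecutive order statistics, a scalar state and completeness conditions. Kitamura and Laage (2018) and Luo and Xiao (2023) use covariates or instruments with finitely many states. For unrestricted heterogeneity, the known results are non-identification (Athey and Haile, 2002) and bounds (Armstrong, 2013; Aradillas-L\'opez, Gandhi and Quint, 2013). Haile and Kitamura (2019) survey the subject. We know of no point-identification result for a continuous nonseparable state of arbitrary dimension that uses a fixed number of bids.

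Gimenes and Guerre (2022, GG hereafter) show that a linear quantile regression for private values yields a linear quantile regression for first-price bids. Their timber data reject the constant slopes of the homogenized-bid model of Haile, Hong and Shum (2003). They leave unobserved heterogeneity for future work. The present paper shows that linearity and nonconstant slopes are themselves a source of identification. We assume that the GG specification holds conditionally on an unobserved state, which is independent of the covariates, and that the covariates vary continuously.

The results are as follows. First, observed covariates can do the work of additional bids. For generic coefficient functions, two order statistics identify the whole model as soon as there are $d+2$ covariates, where $d$ is the dimension of the state. No separability, ordering of states or completeness is assumed, and $d$ need not be known. Second, counterfactual revenue can be identified when the state is infinite dimensional, because only a few coefficients need to be restricted. This covers any number of omitted covariates, under explicit conditions on the slopes of the included ones. Third, in first-price auctions neither the second bid nor the curvature condition placed on those slopes can simply be dropped. Fourth, the identified quantities are consistently estimated by a convex program over a compact class of coefficient functions.

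The argument views each order statistic as a random-coefficient regression, so that the law of its coefficient vector is identified (Beran and Hall, 1992). When there are enough coefficients, this vector determines the bidder's rank. The closest precedent is Hausman, Liu, Luo and Palmer (2021), who use nonconstant slopes to separate a quantile regression from an independent additive error in the outcome. Chetverikov, Larsen and Palmer (2016) allow a group-level unobservable of any dimension in a quantile regression, but their groups grow with the sample.

Two further steps are needed here. One shows that every observationally equivalent structure must reveal ranks too. The other deals with the first-price markup, which involves a derivative of the bid quantile function and hence its joint law at two ranks. Bids in one auction share their regressors, and the joint law of coefficients is then not identified in general (Masten, 2018). We recover what is needed from the chords and tangents of the coefficient curves.

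Section \ref{model} presents the model and Section \ref{func} the quantities of interest. Section \ref{main} states the identification results, Section \ref{est} deals with estimation, and Section \ref{final} concludes. Appendix \ref{prelim} contains preliminary lemmas, Appendix \ref{generic} the genericity argument, and Appendix \ref{proofs} the proofs of the main results.

\section{Auctions and quantile specification}\label{model}

\subsection{Private values}

An object is sold to $I\ge2$ symmetric risk-neutral bidders, without a binding reserve price. The econometrician observes $I$ and covariates $X\in\R^D$. The analysis is conditional on $I$. The bidders also observe a state $U$ with values in an arbitrary space. With $X_1=[1,X']'$ and $x_1=[1,x']'$, private values are
\begin{equation}\label{V}
V_i=X_1'\gamma(A_i,U),\qquad A_i\overset{\text{iid}}{\sim}\mathcal U_{[0,1]},\qquad i=1,\dots,I .
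\end{equation}
Thus, given $(X,U)$, values are iid with a quantile function that is linear in $X$. We call $A_i$ the rank of bidder $i$.

The state matters only through the random function $\gamma(\cdot)=\gamma(\cdot,U)$. A \emph{structure} is the law $\mu$ of $\gamma$ on $C([0,1],\R^{D+1})$. We write $V(\alpha|x)=x_1'\gamma(\alpha)$ for the random value quantile function.

\subsection{Bids}

In a first-price auction, a bidder of rank $\alpha$ bids
\begin{equation}\label{B}
B(\alpha|x)=x_1'\beta(\alpha),\qquad \beta(\alpha)=T\gamma(\alpha)=(I-1)\int_0^1a^{I-2}\gamma(\alpha a)\,da
\end{equation}
in the symmetric equilibrium. This is the stability property of GG, applied state by state. Indeed, bidding $B(a|x)$ earns $(I-1)\int_0^a\{V(\alpha|x)-V(t|x)\}t^{I-2}dt$, which is maximal at $a=\alpha$. For continuous $\gamma$, the function $\beta$ is continuously differentiable on $(0,1]$, $\beta(0)=\gamma(0)$, and
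\begin{equation}\label{inv}
\gamma(\alpha)=\beta(\alpha)+\frac{\alpha\beta^{(1)}(\alpha)}{I-1}.
\end{equation}
Here $^{(j)}$ denotes the $j$-th derivative in $\alpha$. Equation (\ref{inv}) is the quantile form of the inversion in Guerre, Perrigne and Vuong (2000).

In an ascending auction, bidders drop out at their values, as in Gimenes (2017). We then take $T$ to be the identity, so that $\beta=\gamma$.

The data are $X$ and the $r$-th and $q$-th highest bids $B_{(r)}$ and $B_{(q)}$, for known $r<q\le I$. In ascending auctions $r\ge2$, and $B_{(2)}$ is the price. The corresponding ranks $A_{(r)}>A_{(q)}$ have joint density
\begin{equation}\label{w}
c_{r,q}\,(1-\alpha_1)^{r-1}(\alpha_1-\alpha_2)^{q-r-1}\alpha_2^{I-q},\qquad 0<\alpha_2<\alpha_1<1 .
\end{equation}
Their marginal densities $f_r$ and $f_q$ are positive on $(0,1)$. The ratio $f_r/f_q$ is proportional to $\{\alpha/(1-\alpha)\}^{q-r}$, so it is strictly increasing.

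\section{Expected revenue and other functionals}\label{func}

Besides $\mu$ itself, our target is the distribution across states of each value quantile,
\[
H(v|\alpha,x)=\PP\{V(\alpha|x)\le v\}.
\]
With $n\ge2$ bidders, the cdf of the $k$-th highest value is the integral of $H(v|\alpha,x)$ against the density of the $k$-th highest rank. Revenue equivalence holds in each state. Hence, in both formats, the expected revenue at reserve price $R\ge0$ is
\begin{align}
ER(R|x,n)={}&R\int_0^1n\alpha^{n-1}\,\PP\{V(\alpha|x)\ge R\}\,d\alpha\nonumber\\
&+\int_0^1n(n-1)\alpha^{n-2}(1-\alpha)\,\E\big[(V(\alpha|x)-R)_+\big]\,d\alpha .\label{ER}
\end{align}
So $H$ determines expected revenue, and likewise bidder surplus, for every reserve price and every number of bidders, with $\mu$ held fixed. It also determines the optimal reserve prices of a seller who observes only $X$. Evaluating policies that depend on the state requires more of $\mu$ than $H$ provides.

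\section{Main results}\label{main}

\subsection{Main assumptions}

\begin{hp}\label{A}
(i) $X$, $\gamma$ and $(A_1,\dots,A_I)$ are independent. The support $\mathcal X$ of $X$ is compact and has nonempty interior.

(ii) For some finite $M$, which may depend on $\mu$, almost surely $\gamma$ is bounded by $M$ and $M$-Lipschitz, and $V(\cdot|x)$ is strictly increasing for all $x\in\mathcal X$.
\end{hp}

Let $\mathcal M$ be the set of all structures satisfying Assumption \ref{A}. It places no restriction on the dimension of the state. Two structures are \emph{equivalent} if they give the same law of $(X,B_{(r)},B_{(q)})$. A feature is \emph{identified at} $\mu$ if it takes the same value at every $\widetilde\mu\in\mathcal M$ equivalent to $\mu$. The next assumption bears on the true structure only.

\setcounter{hp}{18}
\begin{hp}\label{S}
There is a matrix $\Pi$, selecting $m$ of the $D+1$ coefficients, such that
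\[
\Pi\gamma(\alpha,U)=g(\alpha,W),
\]
where $W=W(U)$ takes values in $K=[0,1]^d$, $d\ge0$, and $g:[0,1]\times K\to\R^m$ is Lipschitz.
\end{hp}

The law of $W$ is arbitrary, and so is the dependence of the other $D+1-m$ coefficients on $U$. We speak of the \emph{affine case} when $g(\alpha,u)$ is affine in $u$. It arises when $W$ is a vector of omitted covariates that enter the quantile regression with interactions.

Let $\mathcal P$ be the space of $\R^m$-valued polynomials in $(\alpha,u)$ of degree at most $4m+1$. A statement holds for \emph{generic} $g$ if, for every Lipschitz $g_0$, it holds at $g=g_0+P$ for Lebesgue almost every $P\in\mathcal P$. This is the notion of prevalence in Hunt, Sauer and Yorke (1992). It holds for \emph{generic affine} $g$ if the same is true with $g_0$ and $P$ restricted to be affine in $u$. Small perturbations preserve Assumption \ref{A} when $V(\cdot|x)$ increases at a rate bounded away from zero.

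\subsection{State-dependent slopes}

\begin{theorem}\label{T1}
Fix $I$ and the auction format. For generic $g$, and also for generic affine $g$, the following hold at every $\mu\in\mathcal M$ that satisfies Assumption \ref{S} with this $g$.
\begin{enumerate}
\item[(i)] In an ascending auction with $m\ge d+2$, $H$ is identified.
\item[(ii)] In a first-price auction with $m\ge d+3$, $H$ is identified.
\item[(iii)] In either format with $m\ge d+3$, the law of the random function $\Pi\gamma$ is identified. In particular, if $\Pi$ selects all the coefficients and $D\ge d+2$, then $\mu$ is identified.
\end{enumerate}
Part (i) also holds if the data are only the covariates and prices for two different numbers of bidders, among structures that do not vary with the number of bidders.
\end{theorem}

One more covariate thus accommodates one more dimension of heterogeneity, and the number of bids stays at two. The exceptional set of functions $g$ does not depend on the law of $W$ or on the unrestricted coefficients. Since the alternatives range over all of $\mathcal M$, the econometrician need not know $d$, $g$ or $\Pi$. The last statement uses the kind of data and the exclusion restriction from which Aradillas-L\'opez et al.\ (2013) obtain bounds without a quantile specification.

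\subsection{Common slopes and omitted covariates}

When $d=0$, the selected coefficients form a nonrandom curve $g(\alpha)$. The leading example is
\begin{equation}\label{omit}
V_i=\gamma_0(A_i,U)+X'g(A_i),
\end{equation}
where the intercept is an unrestricted random function. This is the GG model with any number of omitted covariates that are independent of $X$. The omitted covariates may enter nonlinearly, interact with the rank and depend on each other.

\begin{theorem}\label{T2}
Let $\mu\in\mathcal M$ satisfy Assumption \ref{S} with $d=0$.
\begin{enumerate}
\item[(i)] In an ascending auction, $H$ is identified if $g$ is injective. Among structures in $\mathcal M$ for which $\Pi\gamma$ is nonrandom and injective, $H$ is identified from the law of $(X,B_{(2)})$ alone, for any single $I\ge2$.
\item[(ii)] In a first-price auction, suppose that $g$ is $C^\infty$, that $e'g^{(1)}>0$ on $[0,1]$ for some vector $e$, and that $g$ maps no interval of positive length into a straight line. Then $H$ is identified.
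\end{enumerate}
\end{theorem}

One covariate with a strictly monotone slope satisfies (i). Two covariates can satisfy (ii), for instance with $g(\alpha)=(\alpha,\alpha^2)'$. For real analytic $g$, the last condition in (ii) excludes only location-scale slopes $g_0+g_1\psi(\alpha)$ with scalar $\psi$.

The next proposition shows why first-price auctions need more than ascending ones.

\begin{proposition}\label{P3}
Consider first-price auctions with values (\ref{omit}), for any $D\ge1$.
\begin{enumerate}
\item[(i)] Let $I=2$ and $g(\alpha)=g_0+\alpha g_1$. There are two structures in $\mathcal M$ with these slopes that give the same law of $(X,B_1,B_2)$ but different functions $ER(\cdot|x,2)$ at every $x\in\mathcal X$.
\item[(ii)] For any $I\ge2$ and any Lipschitz $g$, there are two structures in $\mathcal M$ with slopes $g$ that give the same law of $(X,B_{(k)})$ for each $k$ but different $H$.
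\end{enumerate}
\end{proposition}

With $g_1=0$, part (i) concerns homogenized bids. With $g_1\ne0$, the slopes reveal every rank and revenue is still not identified.

\section{Estimation}\label{est}

Let $\mathcal G$ be the set of functions $\gamma$ that are bounded by $M$, are $M$-Lipschitz, and satisfy $x_1'\{\gamma(\alpha_1)-\gamma(\alpha_2)\}\ge(\alpha_1-\alpha_2)/M$ for $\alpha_1>\alpha_2$ and $x\in\mathcal X$. Here $M$ is known. The set $\mathcal G$ is compact for the uniform norm. For $\tau=(\tau_0,\tau_1,\tau_2)\in\R^D\times\R\times\R$ and nonrandom $\gamma\in\mathcal G$, put
\[
\varphi_\gamma(\tau|x)=\E\exp\{\mathrm i\tau_1x_1'T\gamma(A_{(r)})+\mathrm i\tau_2x_1'T\gamma(A_{(q)})\}.
\]
Given $L$ iid auctions and a probability $\mu$ on $\mathcal G$, define
\[
\widehat\Delta_\mu(\tau)=\frac1L\sum_{\ell=1}^Le^{\mathrm i\tau_0'X_\ell}\Big\{e^{\mathrm i\tau_1B_{(r)\ell}+\mathrm i\tau_2B_{(q)\ell}}-\int\varphi_\gamma(\tau|X_\ell)\,\mu(d\gamma)\Big\},\qquad \widehat{\mathcal R}(\mu)=\|\widehat\Delta_\mu\|^2 ,
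\]
where the norm is that of $L^2$ for the standard normal law of $\tau$. This minimum-distance criterion is in the spirit of Beran and Millar (1994). It is convex and weakly continuous in $\mu$, and involves no bandwidth or choice of dimension. For $\epsilon\in(0,1)$, let
\[
\widehat{\mathcal S}=\{\mu:\widehat{\mathcal R}(\mu)\le\min\widehat{\mathcal R}+1/(\epsilon L)\}.
\]

\begin{theorem}\label{T4}
Let Assumption \ref{A} hold, with a true structure $\mu_0$ supported on $\mathcal G$. Then $\PP(\mu_0\in\widehat{\mathcal S})\ge1-\epsilon$ for every $L$. If $H$ is identified at $\mu_0$, then for each $n\ge2$,
\[
\sup_{\mu\in\widehat{\mathcal S}}\Big\{\sup_{\alpha,x}\int|H_\mu-H_{\mu_0}|(v|\alpha,x)\,dv+\sup_{R,x}|ER_\mu-ER_{\mu_0}|(R|x,n)\Big\}\overset{\PP}{\longrightarrow}0 .
\]
If $\mu_0$ is identified, the largest Wasserstein distance between $\mu_0$ and a point of $\widehat{\mathcal S}$ tends to zero in probability.
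\end{theorem}

The range of $ER_\mu$ over $\widehat{\mathcal S}$ is therefore a confidence band that is valid whether or not identification holds. It shrinks to the true curve when two bids identify $H$, as in Theorems \ref{T1} and \ref{T2}. In that case, a reserve price that is optimal for a minimizer of $\widehat{\mathcal R}$ has a vanishing revenue loss.

\section{Final remarks}\label{final}

In a linear quantile regression, slopes that vary with the rank can separate private information from information that bidders share. The cost is linearity in continuously varying covariates that are independent of the state. Further covariates need satisfy none of these conditions for identification, since one can condition on them.

Some questions remain. We do not prove that the thresholds in Theorem \ref{T1} are minimal when $d\ge1$. Proposition \ref{P3}-(i) concerns two bidders, and leaves open whether more bids can compensate for straight slopes. We obtain no convergence rate. Rates are likely to be slow without further restrictions, because the first step inverts a random-coefficient model with bounded regressors.

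\appendix

\section{Notation and preliminary lemmas}\label{prelim}

Write $S(\alpha)=\Pi\beta(\alpha)$, $\Gamma_r=\beta(A_{(r)})$ and $\Gamma_q=\beta(A_{(q)})$. Under Assumption \ref{S}, $S(\alpha)=b(\alpha,W)$, where $b=Tg$ and $T$ acts on $\alpha$. A tilde marks objects generated by an alternative $\widetilde\mu\in\mathcal M$. We use the Lusin--Souslin theorem: an injective Borel map between Euclidean spaces, defined on a Borel set, has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A).

\begin{lemma}\label{L1}
The law of $(X,B_{(r)})$ determines the law of $\Gamma_r$. The law of $(X,B_{(r)},B_{(q)})$ determines the law of $t_1\Gamma_r+t_2\Gamma_q$ for each $(t_1,t_2)\in\R^2$.
\end{lemma}

\paragraph{Proof.} Bids increase with ranks, so $t_1B_{(r)}+t_2B_{(q)}=X_1'\Gamma$, where $\Gamma=t_1\Gamma_r+t_2\Gamma_q$ is independent of $X$. The data determine the polynomial $x\mapsto\E[(x_1'\Gamma)^k]$ on $\mathcal X$, and hence its coefficients. These give all moments of order $k$ of $\Gamma$. Since $\Gamma$ is bounded, its moments determine its law. \eop

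\medskip
We say that a Borel map $\rho:\R^m\to[0,1]$ \emph{reveals the rank} under $\mu$ if, for almost every $\alpha$, $\rho(S(\alpha))=\alpha$ almost surely.

\begin{lemma}\label{L2}
Suppose that $\rho$ reveals the rank under $\mu$, and that $\Gamma_r$ and $\Gamma_q$ each have the same law under $\mu$ and $\widetilde\mu$. Then $\rho$ reveals the rank under $\widetilde\mu$. Moreover $\beta(\alpha)$ and $\widetilde\beta(\alpha)$ have the same law for every $\alpha$.
\end{lemma}

\paragraph{Proof.} We use the uniqueness argument of the Neyman--Pearson lemma. Fix $c\in(0,1)$ and let $\psi(\alpha)=\PP\{\rho(\widetilde S(\alpha))>c\}$. For $k\in\{r,q\}$,
\[
\int_0^1\psi f_k=\PP\{\rho(\Pi\widetilde\Gamma_k)>c\}=\PP\{\rho(\Pi\Gamma_k)>c\}=\int_c^1f_k .
\]
With $\lambda=f_r(c)/f_q(c)$, this gives
\[
\int_0^1\{\mathbb I(\alpha>c)-\psi(\alpha)\}\{f_r(\alpha)-\lambda f_q(\alpha)\}\,d\alpha=0 .
\]
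The second factor has the strict sign of $\alpha-c$, so the integrand is nonnegative. Hence $\psi(\alpha)=\mathbb I(\alpha>c)$ almost everywhere. Letting $c$ run through the rationals proves the first claim.

Under both structures, $(A_{(r)},\Gamma_r)=(\rho(\Pi\Gamma_r),\Gamma_r)$ almost surely, so this pair has the same law. For bounded continuous $\phi$, it follows that $\E\phi(\beta(\alpha))=\E\phi(\widetilde\beta(\alpha))$ for almost every $\alpha$, and for every $\alpha$ by continuity. \eop

\medskip
Identify $\R^{2m}$ with the affine paths $z:\R\to\R^m$. A \emph{chord} of $b$ is a path
\[
t\mapsto(1-t)\,b(\alpha,u)+t\,b(\alpha^*,u),\qquad \alpha>\alpha^*,\quad u\in K .
\]
The set $\mathcal C$ of chords is $\sigma$-compact. Consider two conditions on $b$, where null means Lebesgue null.
\begin{itemize}
\item[(R)] For each $u\in K$, the set of $\alpha$ such that $b(\alpha,u)=b(p)$ for some $p\ne(\alpha,u)$ is null.
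\item[(C)] For each affine path $z$, the set of $t\in(0,1)$ such that $z(t)=z^*(t)$ for some chord $z^*\ne z$ is null.
\end{itemize}
The sets of pairs $(\alpha,u)$ and $(z,t)$ described here are projections of $\sigma$-compact sets. They are therefore Borel, and Fubini's theorem applies to them.

\begin{lemma}\label{L3}
Under Assumption \ref{S} and (R), there is a Borel map $(\rho,\upsilon):\R^m\to[0,1]\times K$ such that, for almost every $\alpha$, $(\rho,\upsilon)(S(\alpha))=(\alpha,W)$ almost surely.
\end{lemma}

\paragraph{Proof.} The map $b$ is injective on the Borel set of points whose image has no other preimage. Let $(\rho,\upsilon)$ be its inverse there, extended by a constant. By (R) and Fubini's theorem, for almost every $\alpha$ the point $(\alpha,W)$ lies in this set almost surely. \eop

\begin{lemma}\label{L4}
Suppose that Assumption \ref{S}, (R) and (C) hold. For all $\alpha_1,\alpha_2\in[0,1]$ and $x\in\mathcal X$, the law of $\big(S(\alpha_1),S(\alpha_2),B(\alpha_1|x),B(\alpha_2|x)\big)$ is identified at $\mu$.
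\end{lemma}

\paragraph{Proof.} Let $\widetilde\mu$ be equivalent to $\mu$. Define the random paths
\[
Z(t)=\Pi\{(1-t)\Gamma_r+t\Gamma_q\},\qquad Y(t)=x_1'\{(1-t)\Gamma_r+t\Gamma_q\}.
\]
By Lemma \ref{L1}, $(Z(t),Y(t))$ and $(\widetilde Z(t),\widetilde Y(t))$ have the same law for each $t$.

The path $Z$ is a chord. So for each $t$, $\widetilde Z(t)$ almost surely lies in $\{z(t):z\in\mathcal C\}$. By Fubini's theorem, almost surely $\widetilde Z$ meets some chord at almost every $t\in(0,1)$. By (C), this forces $\widetilde Z\in\mathcal C$.

Let $\mathcal C_t$ be the Borel set of chords that meet no other chord at $t$. By (C) and Fubini's theorem, for almost every $t\in(0,1)$ both $Z$ and $\widetilde Z$ lie in $\mathcal C_t$ almost surely. The map $z\mapsto z(t)$ is injective on $\mathcal C_t$. For such $t$, one Borel function therefore recovers $Z$ from $Z(t)$ and $\widetilde Z$ from $\widetilde Z(t)$. Hence $(Z,Y(t))$ and $(\widetilde Z,\widetilde Y(t))$ have the same law.

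For bounded Borel $\phi$ and an integer $k$, the polynomial
\[
\E[\phi(Z)Y(t)^k]=\sum_{j=0}^k\binom kj(1-t)^{k-j}t^j\,\E[\phi(Z)Y(0)^{k-j}Y(1)^j]
\]
is thus the same under both structures. The functions $(1-t)^{k-j}t^j$ are linearly independent, so all the expectations on the right agree. As $Y(0)$ and $Y(1)$ are bounded, $(Z,Y(0),Y(1))$ has the same law under both structures.

By Lemmas \ref{L1}--\ref{L3}, $A_{(r)}=\rho(Z(0))$ and $A_{(q)}=\rho(Z(1))$ under both structures. Conditioning on these ranks, whose density (\ref{w}) is positive, proves the claim for almost all $\alpha_1>\alpha_2$. Continuity of the paths and symmetry extend it to all $\alpha_1,\alpha_2$. \eop

\section{Genericity}\label{generic}

The first lemma is a dimension count of the kind used by Sauer, Yorke and Casdagli (1991).

\begin{lemma}\label{L5}
Let $\Theta\subset\R^k$ and $l>k$. Let $a(\theta)\in\R^l$ and the surjective linear maps $\Lambda(\theta):\R^N\to\R^l$ be locally Lipschitz in $\theta\in\Theta$. For almost every $P\in\R^N$, the equation $a(\theta)+\Lambda(\theta)P=0$ has no solution in $\Theta$.
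\end{lemma}

\paragraph{Proof.} Near any point of $\Theta$, a fixed $l\times l$ submatrix of $\Lambda(\theta)$ is invertible. The equation then gives $l$ coordinates of $P$ as a locally Lipschitz function of $\theta$ and of the other $N-l$ coordinates. The exceptional $P$ lie in countably many Lipschitz images of subsets of $\R^{k+N-l}$. These are null because $k+N-l<N$. \eop

\begin{lemma}\label{L6}
For generic $g$, and for generic affine $g$, the function $b=Tg$ satisfies (R) if $m\ge d+2$ and (C) if $m\ge d+3$.
\end{lemma}

\paragraph{Proof.} The operator $T$ preserves the Lipschitz and affine properties. It multiplies each monomial by a positive constant, so it is a linear bijection of each space of perturbations. It is enough to consider $b=b_0+P$ for fixed $b_0$ and almost every $P$.

\emph{Step 1: independent equations.} Consider $n\le2m+1$ pairs $\{p_j,p_j^*\}$ of points of $[0,1]\times K$, with $p_j\ne p_j^*$. Call the list \emph{triangular} if each pair contains a new point. In the general case, new means absent from all earlier pairs. In the affine case, it means that the point's $\alpha$-coordinate is absent from all earlier pairs. Triangularity is an open condition.

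For a triangular list and nonzero scalars $c_j,c_j^*$, the map
\begin{equation}\label{onto}
P\mapsto\big(c_jP(p_j)+c_j^*P(p_j^*)\big)_{j\le n}\in\R^{nm}
\end{equation}
is onto. To see this, it suffices to find for each $j$ an admissible scalar polynomial that is nonzero at the new point of pair $j$, and zero at its other point and on all earlier pairs. A product of at most $2n-1\le4m+1$ affine functions does this. In the affine case, the factors for earlier pairs can be taken to depend on $\alpha$ only, so the product is affine in $u$.

\emph{Step 2: condition (R).} Let $n=d+1$ and fix $(\alpha_1,\dots,\alpha_n)$. The system
\[
b(\alpha_j,u)=b(p_j^*),\qquad j=1,\dots,n,
\]
has $nm$ equations in $d+n(d+1)$ unknowns, and $d+n(d+1)<n(d+2)\le nm$. By (\ref{onto}) and Lemma \ref{L5}, for almost every $P$ it has no solution whose pairs $\{(\alpha_j,u),p_j^*\}$ are triangular. The set of $(\alpha_1,\dots,\alpha_n,P)$ admitting such a solution is $\sigma$-compact. By Fubini's theorem, for almost every $P$ the set $\mathcal N$ of tuples admitting one is null.

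Take such a $P$, and suppose that (R) fails at $u$ on a set $E$ of positive measure. Independent uniform draws from $E$ give, with probability one, an infinite sequence of distinct points such that no $n$ of them, in any order, form a tuple in $\mathcal N$. Choose a partner $p_j^*\ne(\alpha_j,u)$ with the same image for each of them. These pairs involve infinitely many $\alpha$-coordinates, so a triangular list of length $n$ can be selected one pair at a time. This is a contradiction.

\emph{Step 3: condition (C).} Let $n=2m+1$ and fix $(t_1,\dots,t_n)\in(0,1)^n$. The system
\[
z(t_j)=(1-t_j)\,b(\alpha_j,u_j)+t_j\,b(\alpha_j^*,u_j),\qquad j=1,\dots,n,
\]
has $nm$ equations. Its unknowns are $z$ and the triples $(\alpha_j,\alpha_j^*,u_j)$, and their number is $2m+n(d+2)<n(d+3)\le nm$. As in Step 2, for almost every $P$ the set $\mathcal N$ of $(t_1,\dots,t_n)$ admitting a triangular solution is null.

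If (C) fails at $z$, we obtain as before an infinite sequence of distinct times $t_j$, with no $n$ of them forming a tuple in $\mathcal N$, and chords $z_j\ne z$ such that $z_j(t_j)=z(t_j)$. Two distinct affine paths meet at most once. So the $z_j$ are distinct, and their parameter pairs $\{(\alpha_j,u_j),(\alpha_j^*,u_j)\}$ involve infinitely many points. In the general case, a triangular list of length $n$ can be selected, which is a contradiction.

\emph{Step 4: the affine case of (C).} For $d=0$ the two cases coincide, so let $d\ge1$. It remains to show, for almost every $P$, that each value of $(\alpha_j,\alpha_j^*)$ occurs only finitely often in Step 3. Write $b(\alpha,u)=c(\alpha)+G(\alpha)u$. We claim that, for almost every $P$,
\begin{equation}\label{pencil}
\lambda G(\alpha)+\lambda^*G(\alpha^*)\text{ is injective on }\mathbb C^d\text{ for all }\alpha\ne\alpha^*,\ (\lambda,\lambda^*)\in\mathbb C^2\setminus\{0\}.
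\end{equation}
Let $v\ne0$ be in the kernel. Normalize one coordinate of $v$ and one of $(\lambda,\lambda^*)$ to equal one; there are finitely many such normalizations. The vector $y\in\mathbb C^{2d}$ stacking $\lambda v$ and $\lambda^*v$ has a coordinate equal to one, and $[G(\alpha),G(\alpha^*)]\,y=0$. This real matrix is a surjective affine function of $P$. If $y$ is real, we have $m$ independent equations in $d+2$ real unknowns. Otherwise the real and imaginary parts of $y$ are linearly independent, and we have $2m$ independent equations in $2d+2$ real unknowns. Lemma \ref{L5} applies in both cases and proves (\ref{pencil}).

Suppose now that $(\alpha_j,\alpha_j^*)=(\alpha,\alpha^*)$ for infinitely many $j$. Put
\[
G_t=(1-t)G(\alpha)+tG(\alpha^*),\qquad y(t)=z(t)-(1-t)c(\alpha)-tc(\alpha^*).
\]
For these $j$, $y(t_j)=G_{t_j}u_j$. The minors of order $d+1$ of $[G_t,y(t)]$ are polynomials with infinitely many zeros, so they vanish identically. By (\ref{pencil}), $y(t)=G_tu(t)$ for a unique $u(t)$ at every $t\in\mathbb C$. Cramer's rule shows that $u(\cdot)$ is entire. It is bounded, because as $|t|\to\infty$, $y(t)/t$ converges and $G_t/t$ tends to the injective matrix $G(\alpha^*)-G(\alpha)$. By Liouville's theorem $u(\cdot)$ is constant. Then $z=z_j$ for these $j$, a contradiction. \eop

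\section{Proofs of the main results}\label{proofs}

\subsection{Proof of Theorem \ref{T1}}

Take $g$ as in Lemma \ref{L6}. In (i), Lemmas \ref{L1}--\ref{L3} identify the law of $\beta(\alpha)=\gamma(\alpha)$ for each $\alpha$, and hence $H$. Lemma \ref{L2} uses only two marginal laws whose rank densities are positive and have a strictly increasing ratio. For prices with $I^*>I$ bidders, the ratio is proportional to $\alpha^{I^*-I}$. This proves the last statement of the theorem.

In (ii), $V(0|x)=B(0|x)$, and for $\alpha>0$ equation (\ref{inv}) gives
\[
V(\alpha|x)=\lim_{h\downarrow0}\Big\{B(\alpha|x)+\frac{\alpha}{I-1}\,\frac{B(\alpha|x)-B(\alpha-h|x)}{h}\Big\}
\]
under every structure. Lemma \ref{L4} identifies the law of the expression in braces, and hence that of its limit.

For (iii), use Lemma \ref{L3} to choose $\alpha_0$ with $\upsilon(S(\alpha_0))=W$ almost surely. Then
\[
S(\alpha)=b\big(\alpha,\upsilon(S(\alpha_0))\big)
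\]
almost surely under $\mu$. This is a property of the law of $(S(\alpha_0),S(\alpha))$. By Lemma \ref{L4}, it also holds under any equivalent $\widetilde\mu$, first for all rational $\alpha$ and then for all $\alpha$ by continuity. So the paths $S$ and $\widetilde S$ are the same function of identically distributed vectors, and they have the same law. Finally $\Pi\gamma$ equals $S$ in ascending auctions, and is obtained from $S$ by (\ref{inv}) in first-price auctions. \eop

\subsection{Proof of Theorem \ref{T2}}

\paragraph{Proof of (i).} The inverse of $g$, extended by a constant, reveals the rank. Lemmas \ref{L1} and \ref{L2} give the first claim.

For the second, let $\widetilde\mu$ have nonrandom injective $\Pi\widetilde\gamma=\widetilde g$ and give the same law of $(X,B_{(2)})$. By Lemma \ref{L1}, $\gamma(A_{(2)})$ has the same law under both structures. Comparing supports shows that $g$ and $\widetilde g$ have the same range. So $\chi=\widetilde g^{-1}\circ g$ is a homeomorphism of $[0,1]$, and $\big(\chi(A_{(2)}),\gamma(A_{(2)})\big)$ has the law of $\big(A_{(2)},\widetilde\gamma(A_{(2)})\big)$. By conditioning and continuity, $\gamma(\alpha)$ has the law of $\widetilde\gamma(\chi(\alpha))$ for all $\alpha$.

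In particular $\E V(\alpha|x)=\E\widetilde V(\chi(\alpha)|x)$. Both mean quantile functions are strictly increasing, so $\chi$ is increasing. It also preserves the law of $A_{(2)}$, whose cdf is strictly increasing on $[0,1]$. Hence $\chi$ is the identity.

\paragraph{Proof of (ii).} The curve $b=Tg$ is $C^\infty$, and $e'b^{(1)}>0$ on $[0,1]$. So the cone
\[
\Xi=\{\xi\in\R^m:\min_\alpha\xi'b^{(1)}(\alpha)>0\}
\]
is open and nonempty, and $b$ is injective. Let $\widetilde\mu$ be equivalent to $\mu$. By Lemmas \ref{L1} and \ref{L2}, $\widetilde S=b$ almost surely. Fix $x$ and write $B(\alpha)$ for $B(\alpha|x)$. We show that $(B(\alpha),B^{(1)}(\alpha))$ has the same law under both structures.

\emph{Step 1: from chords to tangents.} Let $s=q-r$, $\xi\in\Xi$, $\tau>0$, and let $k\ge1$ be an integer. By Lemma \ref{L1},
\[
\tau^s\,\E\Big[e^{-\xi'\Pi\{\Gamma_q+\tau(\Gamma_r-\Gamma_q)\}}\big(x_1'\{\Gamma_q+\tau(\Gamma_r-\Gamma_q)\}\big)^k\Big]
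\]
is the same under both structures. Integrate over the ranks using (\ref{w}), and substitute $\alpha_2=\alpha$, $\alpha_1=\alpha+\sigma/\tau$. The powers of $\tau$ cancel. Since $\xi\in\Xi$ and the paths of $B$ are uniformly bounded and Lipschitz, the integrand is at most $C\sigma^{s-1}(1+\sigma)^ke^{-\sigma/C}$ in absolute value. As $\tau\to\infty$, dominated convergence gives the limit
\[
\int_0^1\!\int_0^\infty\omega(\alpha)\,\sigma^{s-1}e^{-\xi'b(\alpha)-\sigma p(\alpha)}\,\E\big[\{B(\alpha)+\sigma B^{(1)}(\alpha)\}^k\big]\,d\sigma\,d\alpha ,
\]
where $p=\xi'b^{(1)}$ and $\omega(\alpha)=c_{r,q}(1-\alpha)^{r-1}\alpha^{I-q}$. Define
\[
n_j=\binom kj(j+s-1)!\;\omega\,\Big\{\E\big[B^{k-j}(B^{(1)})^j\big]-\E\big[\widetilde B^{k-j}(\widetilde B^{(1)})^j\big]\Big\},\qquad 0\le j\le k .
\]
These functions are bounded and continuous on $(0,1)$, and do not depend on $\xi$. Integrating out $\sigma$ and subtracting the two limits gives
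\begin{equation}\label{tangent}
\sum_{j=0}^k\int_0^1e^{-\xi'b(\alpha)}\,n_j(\alpha)\,p(\alpha)^{-j-s}\,d\alpha=0\qquad\text{for all }\xi\in\Xi .
\end{equation}

\emph{Step 2: localization.} Replace $\xi$ by $\lambda\xi$ in (\ref{tangent}), with $\lambda>0$, and multiply by $\lambda^{k+s}$. Change variables to $y=\xi'b(\alpha)$, so that $dy=p\,d\alpha$. The result says that the compactly supported distribution $\sum_j\partial_y^{k-j}[n_jp^{-j-s-1}]$ has zero Laplace transform, each bracket being extended by zero. This distribution therefore vanishes. Returning to the variable $\alpha$,
\begin{equation}\label{local}
\sum_{j=0}^k(p^{-1}\partial_\alpha)^{k-j}\big[n_j\,p^{-j-s-1}\big]=0
\end{equation}
in the sense of distributions on $(0,1)$, for all $\xi\in\Xi$.

\emph{Step 3: separating the terms.} For any distribution $F$,
\[
p^{-1}\partial_\alpha(p^{-i}F)=p^{-i-2}\{-ip^{(1)}F+pF^{(1)}\}.
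\]
By induction on $l$, for $i\ge1$,
\begin{equation}\label{pole}
(p^{-1}\partial_\alpha)^l[n_jp^{-i}]=p^{-i-2l}\big\{\kappa_{i,l}\,n_j\,(\xi'b^{(2)})^l+p\,Q(\xi)\big\},
\end{equation}
where $\kappa_{i,l}\ne0$ is a constant. Here and below $Q$ denotes a polynomial in $\xi$ whose coefficients are distributions on $(0,1)$.

Let $J\subset(0,1)$ be the open set on which $b^{(1)}$ and $b^{(2)}$ are linearly independent. It is dense. Otherwise $b$ would map an interval into a line, and by (\ref{inv}) so would $g$.

Suppose that $n_0,\dots,n_{j-1}$ vanish on $J$, which is vacuous for $j=0$. By (\ref{pole}), the term of index $j$ in (\ref{local}) carries the power $p^{-(2k+s+1-j)}$, and later terms carry lower powers of $1/p$. Multiplying (\ref{local}) by $p^{2k+s+1-j}$ gives, on $J$,
\[
n_j\,(\xi'b^{(2)})^{k-j}+(\xi'b^{(1)})\,Q(\xi)=0 .
\]
The left side is a polynomial in $\xi$ that vanishes on an open set, so all its coefficients are zero. We may therefore substitute for $\xi$ a smooth function of $\alpha$. Take
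\[
\xi=\|b^{(1)}\|^2\,b^{(2)}-(b^{(1)\prime}b^{(2)})\,b^{(1)} .
\]
Then $\xi'b^{(1)}=0$, and $\xi'b^{(2)}>0$ on $J$. Hence $n_j=0$ on $J$.

By induction and continuity, all the $n_j$ vanish on $(0,1)$. Since $k$ is arbitrary, the bounded vector $(B(\alpha),B^{(1)}(\alpha))$ has the same moments, and so the same law, under both structures. By (\ref{inv}), so does $V(\alpha|x)$. The endpoints $\alpha=0,1$ follow by continuity. \eop

\subsection{Proof of Proposition \ref{P3}}

\paragraph{Proof of (i).} Take a random cubic bid intercept $\beta_0(\alpha)=\sum_{j=0}^3\theta_j\alpha^j$. By (\ref{inv}), the value intercept is $\gamma_0(\alpha)=\sum_j(j+1)\theta_j\alpha^j$. The bid slopes are $g_0+\alpha g_1/2$. Let $\theta$ lie in the closed unit ball centered at $(c,c,0,0)$. For large $c$, values are positive and Assumption \ref{A} holds.

Let $\nu$ be a $C^\infty$ probability density supported in this ball, and let $\Phi(\xi)=\int e^{\xi'\theta}\nu(\theta)\,d\theta$ for $\xi=(\xi_0,\dots,\xi_3)'$. Define
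\begin{gather*}
h_0=\xi_0\xi_2-\xi_1^2,\qquad h_1=\xi_0\xi_3-\xi_1\xi_2,\qquad h_2=\xi_1\xi_3-\xi_2^2,\\
F=h_2\,(h_0-h_1+h_2)\,\Phi,\qquad \mathcal L=2h_0\partial_{\xi_2}+3h_1\partial_{\xi_3},\qquad \Psi=\xi_0F+\mathcal LF .
\end{gather*}
Under this transform, multiplication by $\xi_j$ corresponds to $-\partial_{\theta_j}$, and $\partial_{\xi_j}$ corresponds to multiplication by $\theta_j$. So $\Psi(\xi)=\int e^{\xi'\theta}\eta(\theta)\,d\theta$ for a smooth real function $\eta$ supported in the ball, and $\int\eta=\Psi(0)=0$.

At $\xi=\tau(1,2\alpha,3\alpha^2,4\alpha^3)'$, direct computation gives
\[
(h_0,h_1,h_2)=-\tau^2(\alpha^2,2\alpha^3,\alpha^4),\qquad(\mathcal Lh_0,\mathcal Lh_1,\mathcal Lh_2)=-2\tau^3(\alpha^2,\alpha^3,0).
\]
Hence, as $\tau\to0$,
\begin{equation}\label{fifth}
\Psi(\xi)=\tau^5\alpha^6(1-\alpha)(3-\alpha)+O(\tau^6).
\end{equation}
In particular $\eta\ne0$. Its positive and negative parts $\eta^\pm$ have the same integral $\kappa>0$. The two structures give $\theta$ the densities $\eta^+/\kappa$ and $\eta^-/\kappa$.

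To check equivalence, fix $(t_1,t_2)$. Put $\xi_j=t_1a_1^j+t_2a_2^j$ for $(a_1,a_2)\in[0,1]^2$. Then
\[
h_0=t_1t_2(a_1-a_2)^2,\qquad h_1=(a_1+a_2)h_0,\qquad h_2=a_1a_2h_0 .
\]
So $F(\xi)=h_0^2\,a_1a_2(1-a_1)(1-a_2)\,\Phi(\xi)$ vanishes on the boundary of the square. The derivative $\mathcal D=t_2\partial_{a_1}-t_1\partial_{a_2}$ satisfies
\[
\mathcal D\xi_0=\mathcal D\xi_1=0,\quad \mathcal D(a_1-a_2)=\xi_0,\quad(a_1-a_2)\mathcal D\xi_2=2h_0,\quad(a_1-a_2)\mathcal D\xi_3=3h_1 .
\]
Therefore $\Psi(\xi)=\mathcal D\{(a_1-a_2)F(\xi)\}$. The two values of $\E[e^{t_1B_1+t_2B_2}|X=x]$ differ by
\[
\frac1\kappa\int_{[0,1]^2}\mathcal D\Big\{e^{\xi_0x'g_0+\xi_1x'g_1/2}\,(a_1-a_2)F(\xi)\Big\}\,da_1\,da_2=0 .
\]
The bids thus have the same conditional law.

By (\ref{fifth}), the two values of $\E[V(\alpha|x)^5]$ differ by $120\,\alpha^6(1-\alpha)(3-\alpha)/\kappa$, which is positive on $(0,1)$. By (\ref{ER}),
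\[
\int_0^\infty R^3\,ER(R|x,2)\,dR=\int_0^1\Big\{\frac{2\alpha}5+\frac{1-\alpha}{10}\Big\}\E[V(\alpha|x)^5]\,d\alpha .
\]
So the revenue functions differ.

\paragraph{Proof of (ii).} Let $\Theta$ be uniform on $[0,2\pi]$. For $j\in\{0,1\}$, take the bid intercept $c\alpha+\cos(\Theta+j\alpha)$, and define the value intercept by (\ref{inv}). Assumption \ref{A} holds for large $c$. The law of $B(\alpha|x)$ does not depend on $j$, so neither does that of $(X,B_{(k)})$. But the variance of $V(\alpha|x)$ is $\{1+j\alpha^2/(I-1)^2\}/2$. \eop

\subsection{Proof of Theorem \ref{T4}}

For each $\tau$, the summands of $\widehat\Delta_{\mu_0}(\tau)$ are iid and centered, with variance at most one. So $\E\widehat{\mathcal R}(\mu_0)\le1/L$, and Markov's inequality gives the coverage claim. It also follows that $\sup_{\widehat{\mathcal S}}\widehat{\mathcal R}\to0$ in probability.

Let $\Delta_\mu=\E\widehat\Delta_\mu$. This is the difference between the characteristic functions of the data under $\mu_0$ and $\mu$, so $\|\Delta_\mu\|=0$ if and only if the two are equivalent. Because $\widehat\Delta_\mu$ is affine in $\mu$, the supremum of $\|\widehat\Delta_\mu-\Delta_\mu\|$ equals its supremum over the point masses $\delta_\gamma$. The map $\gamma\mapsto\widehat\Delta_{\delta_\gamma}$ is Lipschitz with a nonrandom constant, $\mathcal G$ is compact, and $\E\|\widehat\Delta_{\delta_\gamma}-\Delta_{\delta_\gamma}\|^2\le4/L$. A finite covering shows that this supremum tends to zero in probability. Hence $\sup_{\mu\in\widehat{\mathcal S}}\|\Delta_\mu\|\to0$ in probability.

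The probabilities on $\mathcal G$ form a compact set for the Wasserstein distance $W_1$, and $\|\Delta_\mu\|$ is continuous on it. So any continuous nonnegative loss that vanishes wherever $\|\Delta_\mu\|=0$ tends to zero in probability, uniformly over $\widehat{\mathcal S}$. This applies to $W_1(\mu,\mu_0)$ when $\mu_0$ is identified.

It remains to check continuity of the other two losses. The map $\gamma\mapsto V(\alpha|x)$ is Lipschitz uniformly in $(\alpha,x)$, and the $L^1$ distance between two cdfs is their $W_1$ distance. This deals with $H$. On $\mathcal G$, the value cdf at any point is also Lipschitz in $\gamma$, uniformly in that point and in $x$, because $V(\cdot|x)$ has slope at least $1/M$. Since values are bounded, $\gamma\mapsto ER_{\delta_\gamma}(R|x,n)$ is Lipschitz uniformly in $(R,x)$. Both losses are thus $W_1$-Lipschitz. They vanish at equivalent structures when $H$ is identified. \eop

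\end{document}
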